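# Throughput Limits of Tree Based Rate Control for Multicast with Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Ho, Low, Chiang and Doyle proposed to control a network coded multicast session by giving a rate to each of several trees and coding where the trees overlap. This paper bounds what the best choice of trees can guarantee to a single session in a directed network. Among networks with unit link capacities and multicast capacity $k\ge2$, the worst-case rate of their formulation is exactly 2, however large $k$ is. The infimum remains 2 for arbitrarily many, arbitrarily overlapping trees, provided that each coded block serves any one destination on behalf of a bounded number of trees. With no such bound, the rate can still be as low as $(1+o(1))\log_2 k$, and as low as $k^{\eta}$ on networks of size polynomial in $k$, for any fixed $\eta>0$. The logarithmic bound is asymptotically exact for acyclic networks with unique paths between relays, non-forwarding destinations and $k$ node-disjoint paths to each destination. For integer capacities and a fixed number $h$ of bottlenecks per path, the worst-case rate with unrestricted coding is $\Theta(k^{1/h})$.

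**Index Terms**—Rate control, Network coding, Multicast trees, Divergent arborescences, Throughput gap.

## I. INTRODUCTION

With network coding, a source can multicast at the smallest of the maximum flows to its destinations [2]. A rate controller that aims at this capacity normally keeps a separate flow for each destination. Chen, Ho, Low, Chiang and Doyle [1] give such a controller, and also a lighter one. In the lighter design, a session is given a few multicast trees and the source adjusts one rate per tree. Trees that meet on a link share its capacity by coding if they lead from there to disjoint sets of destinations.

It is noted in [1] that the restriction to trees may cost throughput, and the choice of good coding subgraphs is left as a problem. One might hope to make the loss small by choosing better trees, using more of them, or coding among them more freely. Indeed, two coded trees attain the capacity of the butterfly network, which routing does not.

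We show that none of these measures recovers the capacity in directed networks. Our bounds concern the optimal value of the rate control problem, so they hold for every algorithm that solves it. We measure the freedom to code by the *coding order*, the largest number of trees on whose behalf a coded block serves one destination. The design of [1] has order 1, and any design with $m$ trees has order at most $m$.

For every bounded order we determine the worst case exactly. Over unit-capacity networks of capacity $k\ge2$, the guaranteed rate is 2. In particular, no amount of connectivity guarantees three trees that can be coded together as the formulation of [1] requires.

For unbounded order we construct unit-capacity networks of capacity $k\ge 4$ on which all trees together carry at most $\log k+\log\log k+5$. (Throughout, $\log$ has base 2.) Other parameters in the same construction give a loss polynomial in the network size. We prove matching achievability results for two classes of networks. For unbounded order on general networks, we do not determine where the worst case lies between 2 and this logarithmic bound.

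## II. RELATED WORK

The advantage of coding over *uncoded* trees is well studied. It is unbounded in directed networks [4] and is governed by the integrality gap of the flow relaxation of the directed Steiner tree problem [5]. Zosin and Khuller [6] showed that this gap can be of the order of the square root of the number of destinations. Li and Laekhanukit [7] showed that it can be $\Omega(n^{0.0418})$ on $n$ nodes.

These bounds charge a link for the sum of the rates of all trees on it, so they do not apply to coded trees. For example, coded trees attain capacity whenever each path has a single bottleneck (Theorem 8), whereas routing does not [4]. We prove that a polynomial gap remains under unrestricted coding among trees. Our exponent in the network size is much smaller than that of [7].

The trees admitted by the formulation of [1] are known in graph theory as *divergent*, or edge-independent, Steiner arborescences. Connectivity 2 gives two of them [8], [9]. For $k\ge3$, connectivity $k$ need not give $k$ of them. See Huck [10] for the node version, Bérczi and Kovács [11], and the quasi-bipartite example with $k=3$ in [12]. These are the closest earlier results that we know. They show that at least one of $k$ trees can be lost. We show that all but two can be lost, and we also bound fractional families of trees.

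Three of our tools are borrowed. Isolating one branch of a binary tree by cutting its siblings is used in lower bounds for fault-tolerant reachability [13]. Fixing all symbols outside one set, so that sets which barely meet it take few values, is the device of Nisan and Wigderson [14]. Consistent choices from random priorities are as in min-wise hashing [15].

## III. MODELS AND PROBLEM FORMULATIONS

### A. Network and Tree Model

A network is a finite directed graph $G=(N,L)$, possibly with parallel links, in which each link $l$ has a positive integer capacity $c_l$. There is one session, with source $s$ and a nonempty set $D$ of destinations, each reachable from $s$ and different from it. The remaining nodes are *relays*. We write $[n]=\{1,\dots,n\}$.

The capacity $\operatorname{cap}(G)$ is the minimum over $d\in D$ of the maximum flow from $s$ to $d$. It is the optimal rate when no trees are prescribed [2], [3]. Since there is one session, maximizing an increasing utility is the same as maximizing the rate.

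A *multicast tree* $T$ is an arborescence rooted at $s$ that contains $D$. Let $P(T,d)$ be its path from $s$ to $d$, and let
$$D_l(T)=\{d\in D: l\in P(T,d)\}$$
be the set of destinations downstream of $l$. A rate vector $x\ge0$ has one entry $x_T$ for each multicast tree. Its total rate is $|x|=\sum_T x_T$.

### B. Multicast over Divergent Trees

Trees $T$ and $T'$ are *divergent* if $D_l(T)\cap D_l(T')=\emptyset$ for every link $l$. Equivalently, their paths to each destination are link-disjoint. For one session and a family $\mathcal R$ of pairwise divergent trees, problem P1 of [1] is
$$\max_{x\ge0}\ \sum_{T\in\mathcal R}x_T\quad\text{subject to}\quad x_T\le c_l\quad \forall\, T\in\mathcal R,\ l\in T. \tag{1}$$
Let $\rho_0(G)$ be the largest value of (1) over all such families. We use one result from the literature.

**Theorem 1** ([8], in the form stated in [9, Theorem 5]): If every destination has two link-disjoint paths from $s$, then there are two divergent multicast trees.

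Thus $\rho_0(G)\ge2$ for every unit-capacity network with $\operatorname{cap}(G)\ge2$.

### C. Multicast over Arbitrary Trees

The case in which only some overlaps can be coded is mentioned in [1] without a formulation. We give one that includes it, together with more powerful forms of coding.

A *block* on link $l$ is a vector $y\ge0$ supported on trees with $D_l(T)\neq\emptyset$. It represents an amount $y_T$ of traffic from each tree, coded together. Its *length* and *order* are
$$\tau(y)=\max_{d\in D}\sum_{T:\,d\in D_l(T)}y_T,\qquad \operatorname{ord}(y)=\max_{d\in D}\,\bigl|\{T: y_T>0,\ d\in D_l(T)\}\bigr|. \tag{2}$$
The length is the largest amount that any one destination needs from the block. This is the usual charge for a coded link [3].

A rate vector $x$ is *$m$-feasible* if every link $l$ has a finite family of blocks such that:

- each block has order at most $m$;
- the lengths add up to at most $c_l$;
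- the entries for $T$ add up to $x_T$ whenever $D_l(T)\ne\emptyset$.

Let $\rho_m(G)$ be the supremum of $|x|$ over $m$-feasible vectors.

Order 1 allows any time sharing among sets of trees with pairwise disjoint downstream destinations. It includes both (1) and fractional routing. For $m=\infty$ one block per link is best, because $\tau$ is subadditive. Feasibility then means
$$\sum_{T:\,l\in P(T,d)}x_T\le c_l\qquad\forall\, l\in L,\ d\in D. \tag{3}$$
A solution of (3) that uses at most $m$ trees is $m$-feasible. We have
$$\rho_0(G)\le\rho_1(G)\le\rho_2(G)\le\dots\le\rho_\infty(G)\le\operatorname{cap}(G). \tag{4}$$

## IV. THROUGHPUT WITH BOUNDED CODING ORDER

### A. The Pair Network

For $n>k\ge2$, the unit-capacity network $B(n,k)$ has three layers below the source.

- For each $i\in[n]$ there is a relay $u_i$ with one incoming link $e_i=(s,u_i)$.
- For each unordered pair $\{i,j\}\subset[n]$ there is a relay $v_{ij}$ with incoming links from $u_i$ and $u_j$.
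- For each $i\in[n]$ and each $k$-element set $J\subseteq[n]\setminus\{i\}$ there is a destination $d_{i,J}$, with an incoming link from $v_{ij}$ for every $j\in J$.

The paths $s,u_j,v_{ij},d_{i,J}$ for $j\in J$ are link-disjoint, and $d_{i,J}$ has $k$ incoming links. So the capacity is $k$.

A tree $T$ *assigns* the pair $\{i,j\}$ to $i$ if $u_i$ is the parent of $v_{ij}$ in $T$. If $v_{ij}\notin T$, we assign the pair to its smaller element. Let $S_i(T)$ be the set of $j$ such that $\{i,j\}$ is assigned to $i$. Then
$$\sum_{i}|S_i(T)|=\frac{n(n-1)}2. \tag{5}$$
Moreover,
$$J\subseteq S_i(T),\ |J|=k\quad\Longrightarrow\quad d_{i,J}\in D_{e_i}(T). \tag{6}$$
Indeed, the path to $d_{i,J}$ passes some $v_{ij}$ with $j\in J$. The parent of that relay is $u_i$, which can be entered only by $e_i$.

### B. Throughput Analysis

**Theorem 2:** If $k\ge2$ and $n\ge6k-4$, then $B(n,k)$ has no three pairwise divergent multicast trees, and $\rho_0(B(n,k))=2$.

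*Proof:* Take any three trees. Each pair $\{i,j\}$ is assigned to the same element by two of them. Record this element and these two trees. There are $3n$ possible records, so one record is shared by at least $(n-1)/6>k-1$ pairs.

Hence there are an index $i$, two of the trees $T,T'$, and a $k$-element set $J\subseteq S_i(T)\cap S_i(T')$. By (6), $T$ and $T'$ are not divergent. Each tree in (1) has rate at most 1, so $\rho_0\le2$. Theorem 1 gives equality. ∎

The same threshold holds for any number of trees with arbitrary overlaps.

**Theorem 3:** Let $k\ge2$, $1\le m<\infty$ and $0<\varepsilon\le1$. If $n\ge(48k/\varepsilon)\,2^{24m/\varepsilon}$, then $\rho_m(B(n,k))\le2+\varepsilon$.

*Proof:* Put $\delta=\varepsilon/12$ and $g=\lfloor2m/\delta\rfloor+1$. The assumption on $n$ gives $k2^g\le\delta n/2$. We first show that every block $y$ of order at most $m$ on $e_i$ satisfies
$$\sum_T y_T\bigl(|S_i(T)|-\delta n\bigr)\le(n-1)\,\tau(y). \tag{7}$$

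Call $T$ *large* if $y_T>0$ and $|S_i(T)|\ge\delta n$. Let $\mathcal F$ be any set of at most $g$ large trees. Classify the indices $j\ne i$ by the set
$$\mathcal F_j=\{T\in\mathcal F: j\in S_i(T)\},$$
and call $j$ *common* if its class has at least $k$ members. There are at most $2^g$ classes, so at most $k2^g\le\delta n/2$ indices are not common.

For a common $j$, choose a $k$-element subset $J$ of its class. By (6), the destination $d_{i,J}$ is downstream of $e_i$ in every tree of $\mathcal F_j$. Therefore
$$|\mathcal F_j|\le m\qquad\text{and}\qquad\sum_{T\in\mathcal F_j}y_T\le\tau(y).$$
Sum both inequalities over the common $j$. A tree $T\in\mathcal F$ is counted at least $|S_i(T)|-\delta n/2\ge\delta n/2$ times, so
$$|\mathcal F|\,\frac{\delta n}2\le m(n-1),\qquad \sum_{T\in\mathcal F}y_T\Bigl(|S_i(T)|-\frac{\delta n}2\Bigr)\le(n-1)\,\tau(y). \tag{8}$$

The first inequality rules out $|\mathcal F|=g$. Thus there are fewer than $g$ large trees, and we may take all of them as $\mathcal F$. The second inequality now implies (7), because the other trees contribute nothing positive to its left side.

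Let $x$ be $m$-feasible. The blocks on $e_i$ have total length at most 1. Adding (7) over them gives
$$\sum_T x_T\bigl(|S_i(T)|-\delta n\bigr)\le n-1. \tag{9}$$
Trees with $D_{e_i}(T)=\emptyset$ occur in none of these blocks. They may be included in (9), since (6) gives $|S_i(T)|<k\le\delta n$ for them.

Summing (9) over $i$ and using (5), we obtain
$$|x|\Bigl(\frac{n(n-1)}2-\delta n^2\Bigr)\le n(n-1).$$
As $n\le2(n-1)$, it follows that $|x|\le2/(1-4\delta)=2/(1-\varepsilon/3)\le2+\varepsilon$. ∎

Together with Theorem 1 and (4), these results determine the worst case.

**Corollary 4:** For every $k\ge2$ and every finite $m\ge0$, the infimum of $\rho_m(G)$ over unit-capacity networks with $\operatorname{cap}(G)=k$ equals 2.

### C. The Number of Trees

On the pair network, unbounded order does attain capacity. Order $[n]$ uniformly at random. Let $v_{ij}$ take as parent whichever of $u_i,u_j$ has the earlier index. Let $d_{i,J}$ take as parent $v_{ij}$, for the earliest $j\in J$.

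The path to $d_{i,J}$ contains $e_i$ with probability $1/(k+1)$. Any other link can be on it for at most one choice of $j$, and so with probability at most $1/k$. Hence $k$ times the distribution of this tree satisfies (3), and $\rho_\infty(B(n,k))=k$.

The network has at most $2n^{k+1}$ links. For fixed $k\ge3$ and $0<\varepsilon<1$, Theorem 3 therefore shows that $\Omega(\log|L|)$ trees are needed to exceed rate $2+\varepsilon$ on it. Standard sampling shows that this dependence on the size is the right one.

**Proposition 5:** Let $R=\rho_\infty(G)$ and $0<\varepsilon\le1$. Some solution of (3) has total rate $R/(1+\varepsilon)$ and uses at most $t=\lfloor3R\varepsilon^{-2}\ln(|L||D|)\rfloor+1$ trees.

*Proof:* Take an optimal $x$ and draw $t$ trees independently with probabilities $x_T/R$. For fixed $l$ and $d$, the number of draws with $l\in P(T,d)$ has mean at most $tc_l/R$. By the Chernoff bound, it exceeds $(1+\varepsilon)tc_l/R$ with probability at most $\exp(-\varepsilon^2t/(3R))<1/(|L||D|)$. So in some outcome no pair $(l,d)$ exceeds this value. Give each draw the rate $R/((1+\varepsilon)t)$. ∎

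## V. THROUGHPUT WITH UNBOUNDED CODING ORDER

We now allow every vector that satisfies (3). In the next construction, each destination has $k$ disjoint paths, and every other path to it crosses a small set of links. A tree gives each relay only one parent. As a result, it can follow one of the $k$ disjoint paths for only a small fraction of the destinations.

### A. The Layered Network

Fix positive integers $h,q,r$ and a finite alphabet $A$. Fix a code $\mathcal C\subseteq[q]^r$ with $M\ge2$ words, any two of which agree in at most $a$ positions.

*Tables:* A table of level $j$ is a map $f:[r]\times[q]^j\to A$. For $j\ge1$ and $w\in\mathcal C$, its restriction $f|w$ is the table of level $j-1$ given by
$$(f|w)(i,z)=f(i,z,w(i)),\qquad i\in[r],\ z\in[q]^{j-1}. \tag{10}$$

*Routes:* A route is a sequence $\sigma=(\sigma_1,\dots,\sigma_h)\in\mathcal C^h$. It *marks* the $r$ cells $(i,\sigma_1(i),\dots,\sigma_h(i))$, $i\in[r]$. Two tables of level $h$ are *$\sigma$-equivalent* if they agree on all unmarked cells.

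Let $X_h$ be a nonempty set of tables of level $h$ in which, for every $\sigma$, each equivalence class has exactly $k\ge2$ members. We use two choices.

1. $X_h$ consists of all tables, and $k=|A|^r$.
2. $r=1$, $|A|=q^h-1+k$, and $X_h$ consists of the injective tables. The unmarked cells then leave exactly $k$ symbols for the marked one.

Define $X_{j-1}=\{f|w: f\in X_j,\ w\in\mathcal C\}$ for $j=h,\dots,1$.

*Nodes and links:* There is a relay $f^-$ for each $f\in X_j$ with $1\le j\le h$, and a relay $f^+$ for each $f\in X_j$ with $0\le j<h$. For $f\in X_0$ we put $f^-=s$. There is a destination $(\sigma,F)$ for each route $\sigma$ and each $\sigma$-equivalence class $F$ of $X_h$. Thus
$$|D|=M^h|X_h|/k. \tag{11}$$
The links are:

- a *narrow* link $e_f=(f^-,f^+)$ of capacity 1, for each $f\in X_j$ with $j<h$;
- a link from $(f|w)^+$ to $f^-$, labelled $w$, for each $f\in X_j$ with $j\ge1$ and each $w\in\mathcal C$;
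- a link from $f^-$ to $(\sigma,F)$, for each $f\in F$.

The links that are not narrow have capacity 1 in the *unit version* and capacity $k$ in the *wide version*. The network is acyclic, and every path from $s$ to a destination contains exactly $h$ narrow links.

Fix a destination $(\sigma,F)$. For $f\in F$, put $f_h=f$ and $f_{j-1}=f_j|\sigma_j$. The tables $f_0,\dots,f_h$ and the labels $\sigma_1,\dots,\sigma_h$ specify a path from $s$ to $(\sigma,F)$. By (10),
$$f_j(i,z)=f\bigl(i,z,\sigma_{j+1}(i),\dots,\sigma_h(i)\bigr). \tag{12}$$
So $f_j$ retains every marked cell of $f$, and different members of $F$ give different tables at every level. The $k$ paths therefore share no relay and no link.

It follows that the capacity is at least $k$. It equals $k$ in the unit version, where each destination has $k$ incoming links. It also equals $k$ in the wide version with choice 1, where the source has $k$ outgoing links, all narrow.

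### B. Throughput Analysis

**Lemma 6:** Each destination $d$ has a set $H_d$ of at most $h(M-1)|A|^a$ narrow links with the following property. Any arborescence rooted at $s$ reaches at most $|X_h|$ destinations $d$ by a path that avoids $H_d$. Consequently, if $M^h>k$, then both versions satisfy
$$\rho_\infty\le\frac{h(M-1)|A|^a}{1-k/M^h}. \tag{13}$$

*Proof:* For $d=(\sigma,F)$, let
$$H_d=\bigl\{e_{f_j|w}:\ f\in F,\ 1\le j\le h,\ w\in\mathcal C\setminus\{\sigma_j\}\bigr\}.$$
Fix $j$ and $w\ne\sigma_j$. By (10) and (12), the table $f_j|w$ retains the $i$th marked cell only if $w(i)=\sigma_j(i)$. This holds for at most $a$ values of $i$. Members of $F$ agree on all unmarked cells, so $f_j|w$ takes at most $|A|^a$ values as $f$ ranges over $F$. This proves the bound on $|H_d|$.

Let $T$ be an arborescence rooted at $s$. For $f\in X_h$ with $f^-\in T$, let $\lambda(f)\in\mathcal C^h$ be the sequence of labels on the path of $T$ from $s$ to $f^-$.

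Suppose that $T$ reaches $d=(\sigma,F)$ from the parent $f^-$, and that $\lambda(f)\ne\sigma$. Let $j$ be the largest index at which the two sequences differ, and put $w=\lambda(f)_j$. Traced backwards from $f^-$, the path follows the labels $\sigma_h,\dots,\sigma_{j+1}$ to $f_j^-$. It then follows the label $w$ to $(f_j|w)^+$. The only link into that relay is $e_{f_j|w}$, which belongs to $H_d$.

Thus a destination reached without crossing $H_d$ is determined by its parent $f^-$. Its route is $\lambda(f)$, and its class is the one containing $f$. There are at most $|X_h|$ such destinations.

Finally, let $x$ satisfy (3). Adding these constraints over all $d$ and all $l\in H_d$ gives
$$|x|\,\bigl(|D|-|X_h|\bigr)\le\sum_Tx_T\sum_{d}|P(T,d)\cap H_d|\le\sum_d|H_d|.$$
Dividing by $|D|$ and using (11), we obtain (13). ∎

We call $G$ a *unique-path network of width $k$* if:

- it is acyclic, has unit capacities, and its destinations have no outgoing links;
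- each destination has $k$ paths from $s$ that share no link and no relay;
- there is at most one directed path from any relay to any other.

**Theorem 7:** There are acyclic networks of capacity exactly $k$ with each of the following properties.

(a) For every $k\ge4$: the network is a unique-path network of width $k$, and
$$\rho_\infty\le\log k+\log\log k+5.$$

(b) For every $k\ge2$ and $h\ge1$: each path from $s$ to a destination has $h$ links of capacity below $k$, and
$$\rho_\infty\le2h\,(2k)^{1/h}.$$

(c) For $k=2^{ht}$, with positive integers $h$ and $t$: the network has unit capacities and at most $3\cdot2^h\,k^{(12h)^h+1}$ links, and
$$\rho_\infty\le2h\,k^{2/h}.$$

*Proof:* (a) Use the unit version with choice 2, $q=M=2$, $\mathcal C=[2]$, $a=0$ and $h=\lceil\log k+\log\log k\rceil$. Then $k/2^h\le1/\log k$, and (13) gives
$$\rho_\infty\le h+\frac h{\log k-1}\le h+4.$$
The last step uses $z+\log z+1\le4(z-1)$ for $z=\log k\ge2$.

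It remains to check that paths between relays are unique. Two different paths with the same ends, traced backwards, separate at some relay $f^-$. One continues to $f|1$ and the other to $f|2$. Since $f$ is injective, these tables use disjoint sets of symbols, and so do their respective restrictions. Hence the paths cannot meet again at a relay.

(b) Use the wide version with choice 1, $r=1$, $|A|=k$, $q=M=\lceil(2k)^{1/h}\rceil$, $\mathcal C=[q]$ and $a=0$. The denominator in (13) is at least $1/2$, and $M-1\le(2k)^{1/h}$.

(c) Use the unit version with choice 1, $A=\{0,1\}$, $r=ht$ and $q=12h$. The fraction of words in $[q]^r$ that agree with a given word in at least $t$ positions is at most
$$\binom rt q^{-t}\le\Bigl(\frac{\mathrm e\,r}{tq}\Bigr)^t\le4^{-t}.$$
Greedy selection therefore gives a code with $M=2^{t+1}\le4^t$ words and $a=t-1$. Now $M^h=2^hk$, and (13) gives $\rho_\infty\le2h\cdot2^{t+1}2^{t-1}=2hk^{2/h}$.

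Every level has at most $|X_h|=k^{q^h}$ tables. So the number of links is at most $(h+hM+M^h)|X_h|\le3M^h|X_h|$, which is the stated bound. ∎

Given $\eta>0$, fix $h>2/\eta$ in part (c). For all large $t$, the network has size polynomial in $k$ and $\rho_\infty\le k^\eta$.

### C. Achievable Rates

We first show that the exponent in Theorem 7(b) is exact. The network may have cycles.

**Theorem 8:** Let $k\ge2$ and $h\ge1$ be integers. Suppose that $\operatorname{cap}(G)\ge k$, and that every simple path from $s$ to a destination has at most $h$ links of capacity below $k$. Then $\rho_\infty(G)\ge k^{1/h}$.

*Proof:* Replace each link $l$ with $c_l<k$ by $c_l$ parallel unit copies. Give the copies independent weights, uniform on $[0,1]$, and give the other links weight 0. Grow a tree $T$ from $s$ by repeatedly adding a lightest link that leaves the current node set, with ties broken in a fixed order. Stop when no such link remains.

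Let $Q$ be any path from $s$ to $d$. Until $d$ is reached, some link of $Q$ leaves the current node set. Hence no link of $P(T,d)$ is heavier than the heaviest link of $Q$.

Fix $d$ and a copy $e$. An integral flow of value $k$ gives $k$ simple paths to $d$, no two sharing a copy. Choose $k-1$ of them that avoid $e$, and let $\beta$ be the smallest of their maximum weights.

If $e\in P(T,d)$, then the weight of $e$ is at most $\beta$. This weight is independent of $\beta$, so $\Pr[e\in P(T,d)]\le\mathbb E\beta$.

For $z\in[0,1]$, each chosen path has maximum weight at most $z^{1/h}$ with probability at least $z$, independently of the others. By Jensen's inequality,
$$(\mathbb E\beta)^h\le\mathbb E[\beta^h]\le\int_0^1(1-z)^{k-1}\,dz=\frac1k.$$

Merge the copies again, and let $x$ be $k^{1/h}$ times the distribution of $T$. For $c_l<k$, each of the $c_l$ copies contributes at most 1 to the left side of (3). For $c_l\ge k$, that side is at most $|x|=k^{1/h}\le c_l$. ∎

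Theorem 7(a) is also exact in its class, including the leading constant. Here the paths may have any length.

**Theorem 9:** Every unique-path network of width $k\ge9$ satisfies $\rho_\infty\ge\log k-\log\log k-3$.

*Proof:* Delete the relays that $s$ cannot reach. Put $t=\lfloor\log(k/(2\ln k))\rfloor\ge1$ and $\theta=1/t+3/k$.

The linear programming dual of maximizing $|x|$ under (3) has a price $\pi_d(l)\ge0$ for each destination and link. Write $\pi_d(S)=\sum_{l\in S}\pi_d(l)$. The dual minimizes $\sum_d\pi_d(L)$ subject to $\sum_d\pi_d(P(T,d))\ge1$ for every multicast tree $T$. To show that $\rho_\infty\ge1/\theta$, it suffices to find, for any prices, a random tree with
$$\mathbb E\,\pi_d(P(T,d))\le\theta\,\pi_d(L)\qquad\forall\, d\in D. \tag{14}$$

Let each relay choose an incoming link uniformly and independently. This gives an arborescence on $s$ and the relays. Each destination $d$ then chooses the incoming link that makes its path cheapest under $\pi_d$.

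Fix $d$. We may assume $\pi_d(L)=1$. At least $k/2$ of its $k$ disjoint paths have price at most $2/k$. Let $Q$ be one of them. A *side link* of $Q$ is a link outside $Q$ that enters a relay of $Q$. Its *branch* is the set of all links on paths from $s$ that end with it.

Different side links have disjoint branches. To see this, suppose that a link $l$ lies in two branches. From $l$ we can proceed through either side link, and then along $Q$ to its last relay. These two paths start with $l$ and differ in their last link outside $Q$. This contradicts the uniqueness of the path from the head of $l$ to that relay.

Call a side link *heavy* if its branch has price above $1/t$. There are at most $t$ heavy side links. A relay of $Q$ with $b$ heavy incoming links also has an incoming link on $Q$. It therefore avoids the heavy ones with probability at least $1/(b+1)\ge2^{-b}$. So with probability at least $2^{-t}\ge(2\ln k)/k$, no relay of $Q$ chooses a heavy side link.

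In that event, trace the chosen links backwards from the last link of $Q$. The resulting path follows $Q$ until it reaches $s$ or takes a side link that is not heavy. In the latter case, the rest of it lies in that link's branch. Thus $d$ has a choice of price at most $2/k+1/t$.

The paths $Q$ share no relay, so these events are independent. The probability that none occurs is at most $\exp(-\ln k)=1/k$, and the price is never above 1. This proves (14).

Finally, $k\ge2^{t+1}\ln k\ge2^{t+2}$ and $t^2\le\frac98\,2^t$, so $3t^2/k<1$. Therefore
$$\rho_\infty\ge\frac{t}{1+3t/k}\ge t-\frac{3t^2}k\ge t-1\ge\log k-\log\log k-3.\qquad∎$$

## VI. NUMERICAL EXAMPLES

The following values come from the bounds above, not from simulation.

At capacity $k=16$, the pair network $B(92,16)$ limits formulation (1) to rate 2. The layered network with $M=2$, $a=0$ and $h=6$ limits trees of any coding order to $6/(1-16/64)=8$.

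The table gives bounds on the worst-case value of $\rho_\infty$ for $k=2^{20}$. Upper bounds are from (13) with $r=1$ and $a=0$, rounded up. Lower bounds are from Theorem 8 and from the value $1/\theta$ in the proof of Theorem 9.

| Class of networks | Always achievable | Upper bound on some network | $(M,h)$ in (13) |
|---|---|---|---|
| 2 bottlenecks per path | 1024 | 5318 | (1774, 2) |
| 4 bottlenecks per path | 32 | 235 | (48, 4) |
| 10 bottlenecks per path | 4 | 45 | (5, 10) |
| Unique-path, width $k$ | 14.99 | 26 | (2, 25) |

These networks are very large. They limit what can be guaranteed and do not predict the loss on typical topologies.

## VII. SOME FURTHER REMARKS

A natural remedy is to divide the destinations into $g$ groups, give each group its own trees, and code freely across groups. Suppose that every group receives total rate $R$, subject to (3). Lemma 6 also applies to trees that reach only some destinations. On the layered network, the summation in its proof gives
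$$R\,|D|-gR\,|X_h|\le\sum_d|H_d|.$$
With $M=2$, $a=0$ and $h=\lceil\log(2gk)\rceil$, this yields $R\le2\lceil\log(2gk)\rceil$ for every such division. Guaranteeing a fixed fraction of capacity $k$ in this way therefore requires $2^{\Omega(k)}$ groups.

In Theorem 7 all trees are available, and their union is the whole network. The loss thus comes from making all destinations use the same parent choices at the same rates. Controllers with separate flows or paths for each destination, such as the second algorithm of [1] or that of [16], avoid it.

The directions of the links matter. In undirected networks, routing alone attains at least half of the coding capacity [17]. Also, Theorem 2 uses relays of low connectivity, so it does not address the spanning, node-disjoint problem of [10].

## VIII. CONCLUSIONS

For a single session in directed unit-capacity networks of capacity at least 2, rate control over coded trees guarantees exactly rate 2 whenever the number of trees or the coding order is bounded. With unbounded order, the guarantee at capacity $k$ is $\Theta(k^{1/h})$ for integer capacities and a fixed number $h$ of bottlenecks per path. It is $(1+o(1))\log k$ on unique-path networks of width $k$. It remains open whether the guarantee with unbounded order, taken over all unit-capacity networks, tends to infinity with $k$.
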